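# Quadratizations of pseudo-Boolean functions with an arbitrary symmetry group: tight bounds on the number of auxiliary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratization of a pseudo-Boolean function $f$ is a quadratic polynomial whose minimum over a set of auxiliary binary variables equals $f$. In the worst case, arbitrary functions of $n$ variables need $\Theta(2^{n/2})$ auxiliary variables, and symmetric functions need $\Theta(\sqrt n)$. We show that these are two cases of one law. Let $G$ be any group of permutations of the variables, and let $R$ be its number of orbits on $\{0,1\}^n$. Every $G$-invariant function has a quadratization with $O(\sqrt R)$ auxiliary variables, and almost every one needs at least $(1-o(1))\sqrt{2R}$. The constants are absolute, and there is no additive term in $n$. The lower bound is asymptotically exact whenever every $G$-invariant family of disjoint pairs of variables has $o(\sqrt R)$ members, and it is always exact within a factor $2+o(1)$. The proof also shows that the worst-case circuit size of a $G$-invariant Boolean function is $(1+o(1))R/\log R$ whenever $R\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. Finally, for groups of affine transformations over $\mathbb F_2$, we give quadratizations with $O(\sqrt R)+n^{O(1)}$ auxiliary variables. These are existence results, and they do not control the size of the coefficients.

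## Introduction

A pseudo-Boolean function is a real-valued function on $\{0,1\}^n$. A common way to minimize such a function is to add binary variables until the problem becomes quadratic. We use the definition of (Anthony et al. 2017).

**Definition 1.** *A* quadratization *of $f:\{0,1\}^n\to\mathbb R$ with $m$* auxiliary variables *is a quadratic polynomial $g(x,y)$ such that*
$$f(x)=\min_{y\in\{0,1\}^m}g(x,y)\qquad\text{for all }x\in\{0,1\}^n.$$

Symmetry can reduce $m$ enormously. The worst case drops from $\Theta(2^{n/2})$ to $\Theta(\sqrt n)$ when $f$ is invariant under all permutations of its variables. Most symmetric models lie between these extremes: they are invariant under rotations of a sequence, relabelings of a graph, or exchanges of identical groups of variables. We determine how many auxiliary variables each such symmetry saves.

**Definition 2.** *Let $G$ be a group acting on $\{0,1\}^n$, and let $R=R(G)$ be its number of orbits. A function is $G$-*invariant *if it is constant on each orbit. We write $q(G)$ for the least $m$ such that every $G$-invariant function has a quadratization with $m$ auxiliary variables.*

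Except where affine groups are mentioned, $G$ is a group of permutations of the variables. The Hamming weight is then invariant, so $n<R$. Let $\pi(G)$ be the largest size of a family of disjoint pairs of variables that is mapped to itself by $G$. Our main result (Theorems 1 and 2) is that every such group satisfies
$$\sqrt{2R}-R^{o(1)}\ \le\ q(G)\ \le\ \sqrt{2R}+\pi(G)+O(R^{3/7}\log^2R). \tag{1}$$
Logarithms are in base 2. Asymptotic notation refers to $R\to\infty$ and is uniform in $G$ and $n$.

We always have $\pi(G)\le n/2$ and $\pi(G)<\sqrt{2R}$. Hence $q(G)=\Theta(\sqrt R)$ for all permutation groups, and $q(G)\sim\sqrt{2R}$ when $\pi(G)=o(\sqrt R)$, for instance when $R/n^2\to\infty$. Here are some cases.

| Functions | $R$, asymptotically | $q(G)$, asymptotically |
|---|---|---|
| symmetric | $n$ | $\sqrt{2n}$ |
| invariant under $S_3\wr S_v$ | $v^3/6$ | $\sqrt{v^3/3}$ |
| invariants of graphs on $v$ vertices | $2^{\binom v2}/v!$ | $\big(2^{\binom v2+1}/v!\big)^{1/2}$ |
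| invariant under cyclic shifts | $2^n/n$ | $\sqrt{2^{n+1}/n}$ |

In the symmetric case, a linear form names the orbit of $x$, and the names are consecutive integers. For a general group we face two difficulties. The names of the orbits are scattered in a much larger set, and they must be computed within a budget of $\sqrt R$ variables, which may be smaller than $n$. We overcome the first by interpolation and the second by a structure theorem for groups with few orbits.

## Literature review

Every pseudo-Boolean function has a quadratization (Rosenberg 1975). The bound $\Theta(2^{n/2})$ is due to (Anthony et al. 2017). For symmetric functions, (Anthony et al. 2016) proved a lower bound of $\Omega(\sqrt n)$. It was matched in (Boros, Crama, and Rodríguez-Heck 2018), where the Hamming weight is written with two digits, each digit is encoded by a unit vector, and the function is read from a bilinear table. That construction uses $2\lceil\sqrt{n+1}\rceil$ auxiliary variables and is our starting point. Tight logarithmic bounds for particular symmetric functions, such as the positive monomial and parity, appear in (Boros, Crama, and Rodríguez-Heck 2020).

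The closest work on arbitrary groups concerns circuits. Following (Clote and Kranakis 1991), it was shown in (Babai, Beals, and Takácsi-Nagy 1992) that $G$-invariant Boolean functions have circuits of size polynomial in $R$. Corollary 1 replaces this polynomial by the asymptotically exact value when $R\ge n^{1+\varepsilon}$. That groups with few orbits involve large alternating groups is known from that work and from (Babai and Pyber 1994). Lemma 2 is an explicit quantitative form of this principle.

Computing a short name and then consulting a table is the local coding principle of (Lupanov 1965). Storing values as solutions of random linear systems is a standard technique for retrieval data structures (Dietzfelbinger and Pagh 2008). Our lower bound adapts the dimension argument of (Anthony et al. 2017). For affine groups we combine the hashing method of (Goldwasser and Sipser 1986) with the filters of (Bloom 1970).

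Besides standard facts on permutation groups (Dixon and Mortimer 1996), the proof of (1) uses three published results.

* **(Maróti 2002).** A primitive subgroup of $S_v$ that does not contain $A_v$ has order less than $50v^{\sqrt v}$.
* **(Scott 1980).** A subdirect product of finite nonabelian simple groups is a direct product of full diagonal subgroups, taken over a partition of the factors.
* **(Babai 2019).** There are a constant $c\ge1$ and a deterministic algorithm that, given generators of $H\le S_k$ and a string $x\in\{0,1\}^k$, computes a canonical representative of the orbit $Hx$ in time $\exp(O(\log^ck))$.

The last result is not needed for the conclusion $q(G)=\Theta(\sqrt R)$; see Remark 1.

## Quadratizations of functions of a key

This section shows that a function of a short key with $R$ possible values costs about $\sqrt{2R}$ auxiliary variables, wherever those values lie. A *penalty* is a quadratic polynomial that takes nonnegative integer values at all binary points.

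**Observation 1.** *Let $P(x,y)$ be a penalty and $Q(x,y)$ a quadratic polynomial. Suppose that for every $x$ there is a $y$ with $P(x,y)=0$, and that $Q(x,y)=f(x)$ whenever $P(x,y)=0$. Then $Q+MP$ is a quadratization of $f$ for large $M$.*

We build $P$ as a sum of penalties, one for each step of a computation. Provided that the earlier penalties vanish, the penalty of a step vanishes exactly when its new variables have their intended values. The *cost* is the number of new variables. Four operations suffice.

1. **Gates.** For literals $u,u'$, the penalty $uu'-2uy-2u'y+3y$ enforces $y=uu'$ (Rosenberg 1975). Thus a Boolean circuit with $s$ gates costs $O(s)$.
2. **Sums.** If an integer affine form $L$ has its value in $[0,2^b)$, its binary digits cost $b$. The penalty is $(L-\sum_{i<b}2^iy_i)^2$.
3. **Sparse vectors.** Suppose that a set $J\subseteq\{1,\dots,t\}$ with $|J|\le2$ is given by its elements, in binary. Its characteristic vector $w$ costs $t+O(\log^2t)$. Indeed, a circuit computes $p_r=\sum_{j\in J}j^r$ for $r=0,1,2$. These three numbers determine $J$, so we use the penalty $\sum_{r=0}^2(\sum_jj^rw_j-p_r)^2$.
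4. **Tables.** Any function $\phi:\{0,1\}^b\to\{0,1\}$ costs $O(2^{b/2})$. Introduce an output bit and split the $b+1$ input and output bits into two halves. Encode the halves by unit vectors $y,z$, using operation 3. Then add $y_iz_j$ for every pair $(i,j)$ that describes a wrong output.

**Lemma 1.** *Let $S\subseteq\{0,1\}^k$ have at most $R$ elements, where $R\ge2$. From $s\in S$ one can compute a binary vector $w(s)$, at a cost of*
$$\sqrt{2R}+O(R^{3/7}\log^2R+k\log R),$$
*such that every real function on $S$ is a quadratic form in $w(s)$.*

*Proof.* Let $\ell=\lceil2\log R\rceil$. A random linear map $\mathbb F_2^k\to\mathbb F_2^\ell$ is injective on $S$ with positive probability. Applying such a map costs $O(k\ell)$, so we may assume that $S\subseteq\{0,1\}^\ell$.

Let $a=\lceil R^{1/7}\rceil$ and $a'=a+\ell$. Sort $S$ and cut it into $B\le\lceil R/a\rceil$ consecutive buckets of at most $a$ elements each. The bucket of $s$ is found by binary search among the bucket boundaries. This takes $O(\log R)$ lookups of $\ell$-bit numbers, at a total cost of $O(\sqrt B\log^2R)=O(R^{3/7}\log^2R)$.

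Embed $\{0,1\}^\ell$ in the field with $2^{a'}$ elements, and let $z$ be a random polynomial of degree less than $a$ over this field. Within one bucket, the values $z(s)\in\{0,1\}^{a'}$ are independent and uniform. They are therefore linearly dependent over $\mathbb F_2$ with probability at most $2^{a-a'}\le R^{-2}$. Fix $z$ so that they are linearly independent in every bucket. They are then also independent over $\mathbb R$. Evaluating $z$ costs $O(aa'^2)=O(R^{3/7})$.

Let $t=\lceil\sqrt{2B/a'}\rceil+1$, so that $a'\binom t2\ge B$. Assign to the buckets distinct triples $(\alpha,\beta,i)$ with $1\le\alpha<\beta\le t$ and $1\le i\le a'$. Looking up the triple of $s$ costs $O(\sqrt B\log R)$. The vector $w(s)$ consists of $t$ segments of length $a'$. Segment $\alpha$ is the $i$th unit vector, segment $\beta$ is $z(s)$, and the other segments are zero.

For each $j$, at most two of the entries $w_{1j},\dots,w_{tj}$ equal one. Operation 3 therefore produces $w(s)$ at a cost of $a't+O(a'\log^2R)$, and
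$$a't\le\sqrt{2Ba'}+2a'=\sqrt{2R}+O(R^{5/14}\log R).$$

Finally, consider the form
$$Q(w)=\sum_{\alpha<\beta}\sum_{i,j}c_{\alpha\beta ij}\,w_{\alpha i}w_{\beta j}.$$
If the triple of $s$ is $(\alpha,\beta,i)$, then $Q(w(s))=\sum_jc_{\alpha\beta ij}z_j(s)$. Different buckets use disjoint sets of coefficients, and within a bucket the vectors $z(s)$ are independent. Hence these values can be prescribed arbitrarily. □

## Permutation groups with few orbits

Write $\lambda=\log R$. To avoid confusion with orbits on the cube, we call an orbit of $G$ on the variables a *component*. We use three elementary facts.

* **(F1)** If $G_0\le G$, then $R(G)\le R(G_0)\le[G:G_0]\,R(G)$.
* **(F2)** $R$ is at least the product of the orbit counts of the groups induced on the components. In particular, there are at most $\lambda$ components.
* **(F3)** If $G$ permutes $b$ disjoint sets of $a$ variables each, then $R\ge\binom{a+b}{a}\ge2^{\min(a,b)}$. Indeed, the multiset of the $b$ Hamming weights is invariant.

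Fact (F3) gives the bound $\pi(G)<\sqrt{2R}$ stated in the introduction.

For a group $K\le S_a$ with commutator subgroup $[K,K]$, let
$$D(K,v)=\{(k_1,\dots,k_v)\in K^v:\ k_1k_2\cdots k_v\in[K,K]\}.$$
This group acts on matrices with $v$ rows and $a$ columns, with $k_j$ permuting the entries of row $j$. Let $X(K,v)$ be the group generated by $D(K,v)$ and the even permutations of the rows. The *width* of a row is its number of entries.

**Lemma 2.** *Let $R$ exceed a suitable absolute constant, and let $T\ge\lambda^4$ be an integer. The variables can be divided into a $G$-invariant set of at most $\lambda^3T$* short *variables and $s\ge0$* parts, *where part $i$ is a matrix of variables with $v_i>T$ rows and $a_i$ columns, so that the following hold.*

*(a) The total width $A=a_1+\dots+a_s$ is at most $2\lambda/\log T$.*

*(b) $G$ permutes the rows, regarded as sets of variables.*

*(c) $G$ has a subgroup*
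$$G_0=X(K_1,v_1)\times\dots\times X(K_s,v_s)\times H$$
*of index at most $(2A)^{3A}$, read as $1$ if $s=0$. Here $K_i\le S_{a_i}$, the $i$th factor moves only variables of part $i$, and $H$ moves only short variables.*

*Proof.* We proceed in five steps.

**Step 1: large components.** Consider a component with $\nu>T$ variables and a maximal chain of $G$-invariant partitions of it. Take the coarsest partition in the chain whose cells have size $a\le\lambda$, and call its cells *blocks*. Call the cells of the next coarser partition *classes*. They have size greater than $\lambda$, so by (F3) their number $b$ is at most $\lambda$. Each class contains $v=\nu/(ab)>\lambda^2$ blocks.

By maximality of the chain, the stabilizer of a class induces a primitive group $\Pi$ on its blocks. By (F1), $2^v/|\Pi|\le R(\Pi)\le bR\le\lambda2^\lambda$. Since $v>\lambda^2$, Maróti's bound forces $\Pi\ge A_v$.

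Call the component *long* if $v>T$. The variables of all other components, including those with $\nu\le T$, are the short variables. There are at most $\lambda\cdot\lambda^2T$ of them.

The group induced on a long component lies in $(S_a\wr S_v)\wr S_b$. Its number of orbits is therefore at least
$$\frac1{b!}\binom{v+a}{a}^{b}\ \ge\ \Big(\frac v{ab}\Big)^{ab}\ \ge\ T^{ab/2}.$$
Let $A$ be the sum of the products $ab$ over all long components. By (F2), $A\le2\lambda/\log T$. If there is no long component, we take $G_0=H=G$. Assume from now on that there is one.

**Step 2: rows.** Let $G_1$ consist of the elements of $G$ that fix every class of every long component and permute its blocks evenly. This is a normal subgroup of index at most $2^AA!$. On each class it induces a normal subgroup of $\Pi$ that lies in $A_v$ and has index at most $2^AA!<v!/2$ in $\Pi$. That subgroup must be $A_v$.

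By Scott's lemma, the group induced by $G_1$ on all blocks is a product $A_{v_1}\times\dots\times A_{v_s}$ of diagonal subgroups. Every automorphism of $A_v$ is induced by $S_v$ when $v\ge7$. Thus the classes that belong to the $i$th factor can be aligned to form $v_i$ rows, each containing one block from each of these classes. The $i$th factor permutes these rows naturally and fixes all other rows.

These rows form part $i$. The widths add up to $A$, which proves (a). Two blocks lie in the same row exactly when they have the same stabilizer in $G_1$. As $G_1$ is normal in $G$, this proves (b).

Let $N$ be the subgroup of $G_1$ that fixes every short variable. The group induced on a short component has a normal series whose quotients embed in direct powers of $S_T$. Hence all composition factors of $G_1/N$ have order at most $T!$, which is less than $|A_{v_i}|$. The image of $N$ in $\prod_iA_{v_i}$ is normal, and the quotient by this image is also a quotient of $G_1/N$. It follows that $N$ maps onto $\prod_iA_{v_i}$.

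**Step 3: columns.** Fix a part, with $v$ rows of width $a$, and choose an odd prime $p$ with $A<p\le2A+2$. Let $\sigma$ be a $p$-cycle on the rows of this part. Choose $g\in N$ that induces $\sigma$ and fixes all other rows setwise.

Every permutation of a row has order dividing $A!$. So $g^{A!}$ fixes every variable outside the $p$ rows moved by $\sigma$, and $(g^{A!})^p=(g^p)^{A!}=1$. Since $p$ does not divide $A!$, some power of $g^{A!}$ induces $\sigma$. Thus $\sigma$ has a lift to $N$ that has order $p$ and moves only variables in those $p$ rows.

Arrange rows $2,\dots,v$ in a circle. For each $j\ge2$, choose such a lift $\tau_j$ of a $p$-cycle that sends row 1 to row $j$ and moves row 1 and the $p-1$ consecutive rows starting at $j$. Label the variables of row 1 by $1,\dots,a$, and transport this labeling to row $j$ by $\tau_j$. The labels define the columns.

Call $j$ and $l$ *compatible* if row 1 is the only row moved by both $\tau_j$ and $\tau_l$. In that case, temporarily label the $2p-1$ rows involved by transport from row 1 along the powers of $\tau_j$ and $\tau_l$. This is consistent because both elements have order $p$. Both preserve the temporary labeling, which agrees with the permanent one on rows $1,j,l$. Their commutator $\tau_j\tau_l\tau_j^{-1}\tau_l^{-1}$ induces a 3-cycle on rows $1,j,l$. It therefore preserves the permanent labels and fixes every variable outside these three rows.

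Since $v>4p$, any two of the indices $2,\dots,v$ have a common compatible index. The 3-cycles just obtained thus generate $A_v$. Consequently, $G_1$ contains the group $L_i$ of all even permutations of the rows of part $i$ that preserve the columns and fix all other variables.

**Step 4: the groups $K_i$.** Let $B$ be the subgroup of $G_1$ that fixes every row setwise. Then $G_1$ is the semidirect product of $B$ and $L_1\times\dots\times L_s$. Fix a part again, and for $g\in B$ write $g_j\in S_a$ for the action of $g$ on row $j$.

Let $K$ be the set of those $k\in S_a$ for which $G_1$ contains the permutation that acts as $k$ on one row of the part, as $k^{-1}$ on a second row, and trivially on all other variables. By conjugation with $L_i$, the choice of the two rows is immaterial.

Let $\gamma\in L_i$ be the 3-cycle $j\to l\to l'\to j$. For $g\in B$, the element $g(\gamma g\gamma^{-1})^{-1}$ acts on rows $j,l,l'$ as
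$$g_jg_{l'}^{-1},\qquad g_lg_j^{-1},\qquad g_{l'}g_l^{-1}, \tag{2}$$
and it acts trivially elsewhere. We draw three conclusions.

* If $g\in B$ is trivial on two rows $l,l'$ of the part, then (2) shows that $g_j\in K$ for every $j$.
* $K$ is a group. For $k,k'\in K$, multiply the element acting as $(k,k^{-1})$ on rows 1 and 2 by the element acting as $(k',k'^{-1})$ on rows 1 and 3. The first conclusion gives $kk'\in K$.
* For every $g\in B$, we have $g_jg_{l'}^{-1}\in K$ for all $j,l'$. This follows by applying the first conclusion to the element (2).

The commutator of $(k,k^{-1},1)$ and $(k',1,k'^{-1})$ is $([k,k'],1,1)$. Moreover, multiplication by elements of the form $(k,k^{-1})$ reduces any member of $K^v$ to one supported on row 1, without changing its product modulo $[K,K]$. Hence $D(K,v)\le G_1$.

**Step 5: the index.** The elements of $B$ whose action on the first row of each part $i$ lies in $K_i$ form a subgroup of index at most $\prod_ia_i!$. By Step 4, they act on each part as elements of $K_i^{v_i}$. Those that act on every part as elements of $D(K_i,v_i)$ form a further subgroup $B_0$, of relative index at most $\prod_ia_i!$.

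Since $B$ contains each $D(K_i,v_i)$, we have $B_0=\prod_iD(K_i,v_i)\times H$, where $H$ is the subgroup of $G_1$ that fixes every variable of every part. The group $G_0=B_0L_1\cdots L_s$ has the form required in (c). Its index in $G$ is at most $2^A(A!)^3\le(2A)^{3A}$. □

The *histogram* of a binary matrix with $a$ columns lists, for each $u\in\{0,1\}^a$, the number $h_u$ of rows equal to $u$. A *complete invariant* of a group is a map that takes equal values at two points exactly when they lie in the same orbit.

**Lemma 3.** *Let $X=X(K,v)$, with $K\le S_a$, be one of the factors in Lemma 2. Every orbit of $X$ is closed under all permutations of the rows. Moreover, $X$ has a complete invariant that is computed from the histogram by a circuit of size polynomial in $a!$ and $\log v$.*

*Proof.* Since $T\ge\lambda^4$, the index of $G_0$ is at most $\lambda^{6\lambda/\log T}\le R^2$. Hence $R(X)\le R^3$. If $K$ has $t$ orbits on $\{0,1\}^a$, then
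$$R(X)\ge\binom{v+t-1}{v}\ge2^{\min(v,t-1)}.$$
As $v>\lambda^4$, this gives $t<v$. Every matrix therefore has two rows of the form $u$ and $ku$ with $k\in K$. Applying $k$ to the first and $k^{-1}$ to the second exchanges their contents. Together with the even permutations, this proves the first statement.

Choose a representative $r_o$ of each $K$-orbit $o$. For each $u\in o$, choose $k_u\in K$ with $u=k_ur_o$. Given a histogram $h$, put $n_o=\sum_{u\in o}h_u$. Let $J$ be the subgroup of $K$ generated by $[K,K]$ and the stabilizers of those $r_o$ with $n_o>0$. We claim that the numbers $n_o$, together with the element
$$\prod_uk_u^{h_u}\quad\text{of the abelian group }K/J,$$
form a complete invariant. They can be computed within the stated size, since $|K|\le a!$ and $2^a\le2\,a!$.

If $u\in o$ and $u'=ku$, then $k_{u'}^{-1}kk_u$ fixes $r_o$. So $k_{u'}\equiv kk_u$ modulo $J$ whenever $n_o>0$. This proves invariance under $D(K,v)$, and invariance under permutations of the rows is clear.

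Conversely, take two matrices with equal data. After permuting rows, we may assume that their $j$th rows $u_j,u'_j$ lie in the same $K$-orbit $o_j$ for all $j$. For any $\theta_j\in K$ fixing $r_{o_j}$, the element $k_{u'_j}\theta_jk_{u_j}^{-1}$ maps $u_j$ to $u'_j$. When all $\theta_j$ are trivial, the product of these elements lies in $J$. Since $J/[K,K]$ is the product of the images of the stabilizers, we can choose the $\theta_j$ so that the product lies in $[K,K]$. An element of $D(K,v)$ then maps one matrix to the other. □

## Quadratizations of invariant functions

**Theorem 1.** *Let $G$ be a group of permutations of $n$ variables with $R$ orbits on $\{0,1\}^n$. Every $G$-invariant pseudo-Boolean function has a quadratization with at most*
$$\sqrt{2R}+\pi(G)+O(R^{3/7}\log^2R)$$
*auxiliary variables.*

*Proof.* As $n<R$, we may assume that $R$ is large. Apply Lemma 2 with $T=\lceil2^{\lambda^{1/(2c)}}\rceil$, where $c$ is the constant in Babai's theorem. Then $A\le2\lambda^{1-1/(2c)}$, so $2^A$, $A!$ and $I=[G:G_0]$ are all $R^{o(1)}$.

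There are at most $\lambda^3T$ short variables. Babai's algorithm, with generators of $H$ fixed in advance, therefore gives a circuit of size $\exp(O(\sqrt\lambda))=R^{o(1)}$ for a complete invariant of $H$. Combining it with Lemma 3, we obtain a complete invariant $\kappa_0$ of $G_0$. It is computed from the histograms of the parts and the short variables by a circuit of size $R^{o(1)}$.

Write $G=G_0g_1\cup\dots\cup G_0g_I$, and define
$$\kappa(x)=\min_{1\le j\le I}\kappa_0(g_jx),$$
where the minimum is lexicographic. The $G_0$-orbits of the points $g_jx$ are exactly the $G_0$-orbits contained in $Gx$. Hence $\kappa$ is a complete invariant of $G$. It takes exactly $R$ values and has $R^{o(1)}$ bits.

To compute $\kappa$, we first make available, for each row and each possible content $u$, the indicator that this row of $x$ equals $u$.

1. For a row of width one, the indicators are affine in $x$ and cost nothing.
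2. For a row of width two, they are affine in $x$ and the product of the two entries, so they cost one variable. By Lemma 2(b), there are at most $\pi(G)$ such rows.
3. For a row of width $a\ge3$, they cost $O(a2^a)$. If there are $b$ rows of width $a$, then Lemma 2(b) and (F3) give $R\ge\binom{a+b}{a}\ge b^3/6$. All rows of width at least three thus cost $R^{1/3+o(1)}$ in total.

Each $g_j$ permutes the rows, so every entry of every histogram of $g_jx$ is a sum of these indicators. There are at most $I2^A$ such entries, and each costs $O(\log R)$ by operation 2. The short variables of $g_jx$ are a rearrangement of those of $x$. A circuit of size $R^{o(1)}$ now computes $\kappa(x)$.

The cost so far is $\pi(G)+R^{1/3+o(1)}$. Every invariant function is a function of $\kappa(x)$, so Lemma 1 and Observation 1 complete the proof. □

The penalty in this construction depends only on $G$. The function itself enters only through the quadratic form of Lemma 1 and the multiplier $M$.

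The same invariant determines the circuit complexity of invariant Boolean functions. We consider circuits with arbitrary gates of fan-in two. We use the theorem of (Sholomov 1969; Andreev 1989) that a partial Boolean function defined at $R$ points of $\{0,1\}^k$ is computed by a circuit with at most $(1+o(1))R/\log R+O(k)$ gates.

**Corollary 1.** *Every permutation group has a complete invariant with $R^{o(1)}$ bits that is computed by a circuit of size $nR^{o(1)}$. If $R\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then the largest circuit complexity of a $G$-invariant Boolean function is $(1+o(1))R/\log R$.*

*Proof.* In the computation of $\kappa$, all indicators together need $O(n2^A)$ gates, and each histogram entry needs $O(n)$ gates. This proves the first statement.

If $R\ge n^{1+\varepsilon}$, then $nR^{o(1)}=o(R/\log R)$. An invariant Boolean function is a partial function of $\kappa(x)$ defined at $R$ points, which gives the upper bound. Conversely, there are $2^R$ invariant Boolean functions, while circuits with $s\ge n$ gates compute at most $(O(s))^s$ functions. □

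## A matching lower bound

A quadratic polynomial in $n+m$ variables has about $(n+m)^2/2$ coefficients, so a direct count gives only $m\ge\sqrt{2R}-n-1$. This is vacuous when $R<n^2/2$. We remove the loss by identifying most of the original variables with one another while still meeting every orbit.

**Theorem 2.** *Let $G$ be a group of permutations of the variables with $R$ orbits on $\{0,1\}^n$. Let $f$ be a $G$-invariant function whose $R$ values on the orbits are linearly independent over $\mathbb Q$. Then every quadratization of $f$ has at least $\sqrt{2R}-R^{o(1)}$ auxiliary variables. In particular, this holds for Lebesgue-almost every $G$-invariant function.*

*Proof.* Apply Lemma 2 with $T=\lceil\lambda^4\rceil$. Then $2^A\le R^{2/\log T}=R^{o(1)}$.

Divide the rows of a part with $v$ rows and $a$ columns into *bundles*, as follows. While $r>0$ rows remain, form a bundle from $\lceil r/2^a\rceil$ of them. This produces at most $2^a\ln v+1$ bundles.

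Every histogram is realized by a matrix in which the rows of each bundle are equal. To see this, fill the bundles in order. When $r$ rows remain, one of the $2^a$ possible contents is still required at least $\lceil r/2^a\rceil$ times, and we assign it to the next bundle.

By Lemma 3, every orbit of $G$ is closed under permutations of the rows of each part. Every orbit therefore contains a point in which the rows of each bundle are equal. Such points are obtained by identifying variables, and they are described by
$$d\le\lambda^3T+A(2^A\ln n+1)=R^{o(1)}$$
binary variables.

Make these identifications in a quadratization of $f$ with $m$ auxiliary variables. The result is a quadratic polynomial in $d+m$ binary variables, which has at most $1+\binom{d+m+1}{2}$ coefficients in multilinear form. Each of the $R$ values of $f$ is a sum of some of these coefficients. Independence over $\mathbb Q$ gives
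$$R\le1+\binom{d+m+1}{2},$$
and hence $m\ge\sqrt{2R}-d-1$. The rationally dependent tables of values lie in countably many hyperplanes, which proves the last statement. □

## Quadratizations of functions with affine symmetries

We now let $G$ be any group of invertible affine transformations of $\mathbb F_2^n$. This includes all groups that permute and complement variables. Here we do not compute a complete invariant. Instead, the minimization finds a member of a small set that meets every orbit.

**Lemma 4.** *For every such group there are a set $S\subseteq\{0,1\}^n$ with $|S|\le66R$ and a penalty with $O(\sqrt R)+n^{O(1)}$ auxiliary variables, including a vector $z$, with the following properties. For every $x$ the penalty can be made zero, and whenever it is zero, $z\in S\cap Gx$.*

*Proof.* Encode each element of $G$ by its matrix and translation vector. If $C\subseteq G$ misses a fraction $\eta$ of $G$, then by averaging some $C\cup C\gamma$ misses a fraction at most $\eta^2$. Starting from $C=\{1\}$, we obtain a sequence of $O(n^2)$ elements whose subproducts cover $G$. Thus $O(n^2)$ free bits and a circuit of polynomial size produce exactly the elements of $G$.

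Let
$$W=\{(z,\gamma)\in\{0,1\}^n\times G:\ \gamma z=z\}.$$
For each orbit $O$, exactly $|G|$ of these pairs have $z\in O$. We select at most $66R$ pairs, including one for each orbit, so that testing whether a pair in $W$ is selected costs $O(\sqrt R)+n^{O(1)}$. If $|G|<16$, we select all of $W$. Otherwise, choose $\ell$ with $8\le|G|/2^\ell<16$ and proceed in rounds $j=0,1,\dots$. Before round $j$, at most $R/2^j$ orbits will lack a selected pair.

Take a random affine map from the encodings of pairs to $\mathbb F_2^\ell$. Its values are uniform and pairwise independent. By Chebyshev's inequality, a given orbit has no pair mapped to zero with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the remaining orbits have such a pair. With probability at least $1/2$, at most $32R$ pairs of $W$ are mapped to zero. Fix a map with both properties, and call its zeros *candidates*.

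Let $E$ contain one candidate for each remaining orbit that has one, so that $|E|\le R/2^j$. Choose $b$ with $2|E|\le2^b<4|E|$. For a random affine map $\psi$ into $\mathbb F_2^b$, the test $\psi(w)\in\psi(E)$ accepts every $w\in E$ and accepts any other pair with probability at most $1/2$. Some such test therefore rejects at least half of the candidates outside $E$. It costs $O(\sqrt{R/2^j})+n^{O(1)}$ by operations 1 and 4.

Apply $j$ such tests in succession, each chosen for the surviving candidates. At most $33R/2^j$ candidates survive, including all of $E$, and we select them. There are at most $n+1$ rounds. In total at most $66R$ pairs are selected, and the tests cost
$$\sum_jO\big(j\sqrt{R/2^j}\big)+n^{O(1)}=O(\sqrt R)+n^{O(1)}.$$

Finally, use free bits to produce $\delta,\gamma\in G$, and compute $z=\delta x$. Compute a bit $y_0$ that equals one exactly when $\gamma z=z$ and $(z,\gamma)$ is selected, and add $1-y_0$ to the penalty. Take for $S$ the set of first coordinates of the selected pairs. □

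**Theorem 3.** *If $G$ is a group of invertible affine transformations of $\mathbb F_2^n$ with $R$ orbits, then*
$$\sqrt{2R}-n-1\ \le\ q(G)\ \le\ O(\sqrt R)+n^{O(1)}.$$
*In particular, $q(G)=\Theta(\sqrt R)$ when $R\ge n^C$, for an absolute constant $C$.*

*Proof.* For the upper bound, apply Lemma 1 to the vector $z$ and the set $S$ of Lemma 4. The lower bound is the count in the proof of Theorem 2, with $d=n$. □

Some additive term is necessary here. Parity is invariant under the translations of even weight, which have two orbits, yet it needs $\Omega(\log n)$ auxiliary variables (Boros, Crama, and Rodríguez-Heck 2020).

**Remark 1.** Lemma 4 gives $q(G)=O(\sqrt R)$ for permutation groups without Babai's algorithm. Apply Lemma 2 with $T=\lceil R^\varepsilon\rceil$ for a small fixed $\varepsilon>0$. Then $A$ and $[G:G_0]$ are bounded. Compute the invariants of the parts as in Theorem 1, at a cost of $O(\sqrt R)$. Apply Lemma 4 to $H$ acting on the short variables, at a cost of $O(\sqrt{R(H)})+(\lambda^3T)^{O(1)}$, which is $O(\sqrt R)$ if $\varepsilon$ is small enough. The resulting data determine the $G$-orbit of $x$ and take at most $66R(G_0)=O(R)$ values. Lemma 1 completes the argument.

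## Conclusion

For every permutation group, the worst-case number of auxiliary variables is determined up to a factor $2+o(1)$ by the number of orbits on the cube. It is asymptotically $\sqrt{2R}$ whenever $\pi(G)=o(\sqrt R)$. The known bounds for arbitrary and for symmetric functions are the two extreme cases.

The leading constant remains open for groups that permute about $\sqrt R$ disjoint pairs of variables. The basic example is $S_2\wr S_v$, for which (1) places $q(G)$ between $(1-o(1))v$ and $(2+o(1))v$. Our quadratizations may also have large coefficients and many positive quadratic terms. It would be useful to know for which groups the bound $O(\sqrt R)$ survives when these are restricted.
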